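\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{How many observations keep a Gaussian sample covariance matrix positive definite when it is thresholded by a graph?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Setting to zero the entries of a positive definite matrix that lie outside a graph $G$ can destroy positive definiteness, unless $G$ is a disjoint union of complete graphs. We determine when this happens to a sample covariance matrix. Consider $n$ Gaussian observations of $p$ variables, where $p$ is at most polynomial in $n$ and the population correlation matrix has bounded absolute row sums. For every deterministic graph of maximum degree $\Delta=O(n)$, we give a variational formula for the smallest eigenvalue of the thresholded matrix, with an error that tends to zero uniformly in the graph. The formula also covers weighted masks. In this regime it yields the Levina--Vershynin error bound with no logarithmic factor and with optimal constants, up to an additive $o(1)$. For independent variables we then find the worst graphs. Asymptotically, $2.3739\ldots p$ observations suffice for every graph, and so do $4.7305\ldots\Delta$ observations. Both constants are optimal. The second is attained by complete bipartite graphs, and the first by complete tripartite graphs.
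\end{abstract}

\noindent{\small\emph{AMS subject classification}: Primary 15B48, 60B20; Secondary 62H12, 05C35.}

\section{Introduction}

When certain pairs of variables are believed to be uncorrelated, the simplest way to use this information is to erase the corresponding entries of the sample covariance matrix. The retained entries are described by a graph $G$ on $\{1,\dots,p\}$. For a symmetric matrix $S$, the \emph{thresholded} matrix $S_G$ agrees with $S$ on the diagonal and on the edges of $G$, and vanishes elsewhere. Banding is the best known example. The result can serve as a covariance matrix only if positivity survives.

Guillot and Rajaratnam \cite{GR12} proved that $S_G>0$ for every $S>0$ exactly when $G$ is a disjoint union of complete graphs. Further obstructions, for entrywise thresholding functions, appear in \cite{GR15,DP}. These results concern the worst matrix in a cone. The matrix thresholded in practice is
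\[
S=\frac1n\sum_{k=1}^n x_kx_k^t ,
\]
where $x_1,\dots,x_n$ are independent observations. One would like to know how large $n$ must be for $S_G$ to be positive definite, and which graphs need the most observations. This paper addresses both questions for Gaussian data.

The loss of positivity is not confined to exceptional matrices. Take $n=2p$ observations of $p$ independent standard Gaussian variables, with $p$ large. The smallest eigenvalue of $S$ is close to $0.086$. Split the variables into three equal groups and erase the covariances within each group. Each erased entry has been replaced by its true value. Yet, by Corollary \ref{cor:multi} below, the smallest eigenvalue is now close to $-0.091$. We show that, to leading order, no pattern needs more observations than this one.

For an integer $r\ge2$, put
\begin{equation}\label{eq:Fr}
F_r(b)=rb\left(1-\frac{(r-1)b}{(1-b)(1+(r-1)b)}\right),\qquad \gamma_r=\max_{0<b<1}F_r(b),
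\end{equation}
and let
\[
\alpha=2/\gamma_2=4.7305\ldots,\qquad \beta=1/\gamma_3\approx2.3739 .
\]

\begin{theorem}\label{thm:extremal}
Fix $\epsilon>0$ and $C_0\ge1$. Let $x_1,\dots,x_n$ be independent $N(0,I_p)$ vectors, with $p\le n^{C_0}$. Let $G$ be a deterministic graph on $p$ vertices with maximum degree $\Delta$. There is $c=c(\epsilon)>0$ such that the following hold with probability tending to one as $n\to\infty$, uniformly in $G$.
\begin{enumerate}
\item If $n\ge(\beta+\epsilon)p$, or if $n\ge(\alpha+\epsilon)\Delta$, then $\lmin(S_G)\ge c$.
\item If $G$ is the complete tripartite graph with equal parts and $n\le(\beta-\epsilon)p$, or if $G=K_{\Delta,\Delta}$ and $n\le(\alpha-\epsilon)\Delta$, then $\lmin(S_G)\le-c$.
\end{enumerate}
\end{theorem}

Thresholding commutes with rescaling the variables. The conclusions about definiteness therefore hold for arbitrary variances, and for the sample correlation matrix. The tripartite graph is the worst case by a narrow margin: the balanced complete bipartite graph needs about $2.3653\,p$ observations.

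Theorem \ref{thm:extremal} rests on a formula that allows correlated variables and weighted entries. Let $\circ$ denote the entrywise product, so that $S_G=M\circ S$ when $M$ is the identity plus the adjacency matrix of $G$. More generally, let $M$ (the \emph{mask}) and $B$ be deterministic symmetric $p\times p$ matrices, and let $\Sigma$ be a correlation matrix. For a fixed $C_0\ge1$, we assume
\begin{equation}\tag{H}
\begin{gathered}
p\le n^{C_0},\qquad \max_i\sum_j|\Sigma_{ij}|\le C_0,\qquad \|B\|\le C_0,\\
\max_{i,j}|M_{ij}|\le1,\qquad \max_i\sum_jM_{ij}^2\le C_0n,\qquad \|M\|\le C_0n .
\end{gathered}
\end{equation}
The mask of any graph with $\Delta+1\le C_0n$ satisfies the second line. Call a matrix $U>0$ \emph{admissible} if all eigenvalues of $(\Sigma\circ U)M/n$ exceed $-1$, and define
\begin{equation}\label{eq:Lambda}
\begin{gathered}
\cR(U)=\Sigma\circ\Big[M\big(I+\tfrac1n(\Sigma\circ U)M\big)^{-1}\Big],\\
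\Lambda=\sup_{U\text{ admissible}}\lmin\big(B+\cR(U)-U^{-1}\big).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:formula}
Assume \textup{(H)}, and let $x_1,\dots,x_n$ be independent $N(0,\Sigma)$ vectors. For all $\epsilon,r>0$ and all $n\ge n_0(C_0,\epsilon,r)$,
\[
\mathbb{P}\big(|\lmin(B+M\circ S)-\Lambda|>\epsilon\big)\le n^{-r}.
\]
\end{theorem}

The closest earlier results concern the estimation error. Write $\|M\|_{1,2}$ for the largest Euclidean norm of a column of $M$. For Gaussian data, Levina and Vershynin \cite{LV} proved that
\[
\E\|M\circ(S-\Sigma)\|\le C\log^3(2p)\left(\frac{\|M\|_{1,2}}{\sqrt n}+\frac{\|M\|}{n}\right)\|\Sigma\|.
\]
Chen, Gittens and Tropp \cite{CGT} reduced the logarithmic factors and treated more general distributions. These bounds do not need (H), but their logarithmic factors prevent them from locating the loss of positivity. Under (H), Theorem \ref{thm:formula} gives, with high probability,
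\[
\|M\circ(S-\Sigma)\|\le 2\|M\|_{1,2}\sqrt{\frac{\|\Sigma\|}{n}}+\frac{\|M\|}{n}+o(1),
\]
and this is an equality for the unmasked Wishart matrix (Corollary \ref{cor:norm}).

Sharp matrix concentration inequalities are available for Gaussian matrices and their linearizations \cite{BBvH,BCSvH}, and for sums of independent matrices that are individually small \cite{BvH}. The former can handle masks made of a bounded number of constant blocks. The latter do not apply directly at the transition, since for a $\Delta$-regular graph with $n\asymp\Delta$ a single summand $M\circ x_kx_k^t/n$ already has norm of order one. Thresholding by the magnitude of the entries is a different model, studied for example in \cite{FM}, and is not treated here.

Formula \eqref{eq:Lambda} has the shape of Lehner's formula \cite{Leh} for free operators, although we use no free probability. The proof adds one observation at a time and follows the inverse matrix. This idea comes from the barrier method of \cite{BSS}, which was applied to sample covariance matrices in \cite{SV,CT}. There the updates are positive and of rank one. Here they are indefinite and may have full rank, so we use a matrix-valued barrier, with a correction whose total size is controlled by a telescoping sum. The tripartite case of Theorem \ref{thm:extremal} uses the theorem of Fisher \cite{Fis} and Razborov \cite{Raz} on the minimal density of triangles.

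Section \ref{sec:prelim} collects the tools that we need. Theorem \ref{thm:formula} is proved in Section \ref{sec:mask}, and Theorem \ref{thm:extremal} in Section \ref{sec:worst}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph theory}

Let $A$ be the adjacency matrix of a graph. Put $\bar A_{ij}=1-A_{ij}$ for all $i,j$, so that $\bar A_{ii}=1$. Given a probability vector $v$ on the vertices, the \emph{edge density} is $\sum v_iv_jA_{ij}$ and the \emph{triangle density} is $\sum v_iv_jv_kA_{ij}A_{jk}A_{ik}$. The following theorem is usually stated for large unweighted graphs. The weighted form follows by replacing each vertex with an independent set of proportional size.

\begin{theorem}[\cite{Fis,Raz}]\label{thm:fisher}
Let $0\le\theta\le1/6$. Among weighted graphs of edge density $2/3-6\theta^2$, the triangle density is smallest for the triangle with weights $(\frac13+\theta,\frac13+\theta,\frac13-2\theta)$.
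\end{theorem}

We use it in terms of the quantities
\begin{equation}\label{eq:stats}
\begin{gathered}
\delta_i=\sum_j\bar A_{ij}v_j,\qquad m=\sum_iv_i\delta_i,\qquad V=\sum_iv_i(\delta_i-m)^2,\\
\chi(v)=\sum_{i,j,k}v_iv_jv_k\bar A_{ij}\bar A_{jk}A_{ik}.
\end{gathered}
\end{equation}

\begin{corollary}\label{cor:fisher}
If $m=\frac13+6\theta^2$ with $0\le\theta\le\frac16$, then $2V+\chi(v)\ge4\theta^2(1-3\theta-18\theta^2)$.
\end{corollary}

\begin{proof}
The edge density is $1-m$. Expanding $A_{ij}=1-\bar A_{ij}$ shows that the triangle density is $1-3m+2m^2+2V+\chi(v)$. The weighted triangle of Theorem \ref{thm:fisher} has the same $m$, and has $\chi=0$ and $V=2\theta^2(1-3\theta-18\theta^2)$.
\end{proof}

\subsection{Linear algebra}\label{sec:linalg}

Inequalities between symmetric matrices refer to the positive semidefinite order. We write $\|Z\|$, $\|Z\|_F$ and $|Z|_\infty$ for the operator norm, the Frobenius norm and the largest absolute entry, and $|y|$ for the Euclidean norm. Matrix error terms are measured in operator norm unless stated otherwise. Implicit constants may depend on $C_0$ and on other fixed parameters. All estimates are uniform under (H).

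By the Schur product theorem, the map $Z\mapsto\Sigma\circ Z$ preserves order. It also fixes $I$. Thus, for symmetric $Z$,
\begin{equation}\label{eq:schur}
\begin{gathered}
\|\Sigma\circ Z\|\le\|Z\|,\qquad \|\Sigma\circ Z\|\le C_0|Z|_\infty,\\
\|\Sigma\circ Z\|\le\|\Sigma\|\max_iZ_{ii}\quad\text{if }Z\ge0 .
\end{gathered}
\end{equation}
The second bound uses the row sums of $\Sigma$.

Put $N=M/n$. For $\Gamma\ge0$, the matrices $\Gamma N$ and $\Gamma^{1/2}N\Gamma^{1/2}$ have the same eigenvalues. Let
\[
g(\Gamma)=1+\min\{0,\lmin(\Gamma^{1/2}N\Gamma^{1/2})\}.
\]
When $g(\Gamma)>0$, define
\begin{align*}
\Theta(\Gamma)&=\Gamma^{1/2}(I+\Gamma^{1/2}N\Gamma^{1/2})^{-1}\Gamma^{1/2},\\
K(\Gamma)&=M(I+\Gamma N)^{-1}=M-\tfrac1nM\Theta(\Gamma)M .
\end{align*}
Then $0\le\Theta(\Gamma)\le\Gamma/g(\Gamma)$ and $(I+N\Gamma)^{-1}=I-N\Theta(\Gamma)$. Direct multiplication gives
\begin{equation}\label{eq:resolvent}
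K(\Gamma)-K(\Gamma')=\tfrac1nK(\Gamma)(\Gamma'-\Gamma)K(\Gamma').
\end{equation}
If $0<\Gamma\le\Gamma'$, then $\Gamma^{1/2}=\Gamma'^{1/2}C$ for a contraction $C$, so $g(\Gamma)\ge g(\Gamma')$. If moreover $g(\Gamma')>0$, then $K(\Gamma)\ge K(\Gamma')$, because $\Theta(\Gamma)=(\Gamma^{-1}+N)^{-1}$.

Write $K_Q=K(\Sigma\circ Q)$, so that $\cR(Q)=\Sigma\circ K_Q$. We have just seen that $\cR$ is decreasing on admissible matrices, and that $\cR(Q)\le\Sigma\circ M$. Its derivative is described by the positive linear map
\[
\cK_Q(Z)=\tfrac1nK_Q(\Sigma\circ Z)K_Q .
\]
For fixed $c>0$, call $Q>0$ \emph{$c$-regular} if $\|\Sigma\circ Q\|\le1/c$ and $g(\Sigma\circ Q)\ge c$. If $Q$ is $c$-regular, $Q'>0$ and $\|\Sigma\circ(Q'-Q)\|=o(1)$, then $Q'$ is $c/2$-regular for large $n$. This follows from the uniform continuity of the matrix square root.

\begin{lemma}\label{lem:calculus}
Let $Q,Q'$ be $c$-regular and put $\eta=\|\Sigma\circ(Q'-Q)\|$. Then, for symmetric $Z$,
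\begin{gather*}
|K_Q|_\infty=O(1),\qquad |\cK_Q(Z)|_\infty=O(\|\Sigma\circ Z\|),\qquad \|\cR(Q')-\cR(Q)\|=O(\eta),\\
|\cK_{Q'}(Z)-\cK_Q(Z)|_\infty=O(\eta\|Z\|),\qquad |K_{Q'}-K_Q+\cK_Q(Q'-Q)|_\infty=O(\eta^2).
\end{gather*}
\end{lemma}

\begin{proof}
We have $K_Q=(I-N\Theta)M$ with $\|\Theta\|=O(1)$. By (H), $K_Q$ has entries $O(1)$, columns of length $O(\sqrt n)$ and norm $O(n)$. By \eqref{eq:resolvent}, $K_{Q'}-K_Q$ has entries $O(\eta)$ and columns of length $O(\eta\sqrt n)$. All the bounds now follow from \eqref{eq:schur}, \eqref{eq:resolvent} and the Cauchy--Schwarz inequality.
\end{proof}

We also need a Taylor bound for increments that are not small.

\begin{lemma}\label{lem:taylor}
Let $P>0$, let $q\ge3$ be an integer, and let $H$ be symmetric with $cP\le P+H\le P/c$, where $0<c<1$. Then
\[
\tr(P+H)^q\le\tr P^q+q\tr(P^{q-1}H)+C(q,c)\tr(P^{q-2}H^2).
\]
\end{lemma}

\begin{proof}
For $0\le s\le1$, put $P_s=P+sH$ and $h(s)=\tr(P_s^{q-2}H^2)$. Young's inequality in an eigenbasis of $P_s$ gives
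\begin{equation}\label{eq:young}
\|P_s^{a}HP_s^{b}\|_F^2\le h(s)\qquad\text{whenever } a,b\ge0,\ a+b=(q-2)/2 .
\end{equation}
The second derivative of $\tr P_s^q$ is therefore at most $q(q-1)h(s)$, and it suffices to show that $h(s)\le C(q,c)h(0)$.

The derivative $h'(s)$ is the sum of the terms $\tr(P_s^aHP_s^bH^2)$ over nonnegative integers with $a+b=q-3$. Each term is symmetric in $a$ and $b$, so assume $a\ge b$. With $Z=P_s^{-1/2}HP_s^{-1/2}$, the term equals
\[
\tr\Big[\big(P_s^{(a-b)/2}HP_s^{b+1/2}\big)\,Z\,\big(P_s^{1/2}HP_s^{(a+b)/2}\big)\Big].
\]
By \eqref{eq:young}, its modulus is at most $\|Z\|h(s)\le c^{-2}h(s)$. Gronwall's inequality completes the proof.
\end{proof}

\subsection{Gaussian estimates}

An event has \emph{overwhelming probability} if its complement has probability $O(n^{-r})$ for every $r$. We write $\xi\prec a$ if $(\E|\xi|^r)^{1/r}\le n^{o(1)}a$ for every fixed $r$. This relation is preserved by products, and by maxima over polynomially many uniformly bounded terms. It implies that, for each $\theta>0$, we have $|\xi|\le n^\theta a$ with overwhelming probability. We use the following standard facts.

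\begin{enumerate}
\item[(G1)] The $L^r$ norm of a polynomial of degree $d$ in Gaussian variables is at most $C(r,d)$ times its $L^2$ norm \cite[Chapter 5]{Jan}.
\item[(G2)] Let $x,\tilde x$ be independent centered Gaussian vectors with the same covariance, and let $f$ be locally Lipschitz with values in a finite-dimensional normed space. Then $\E\|f(x)-\E f(x)\|^r\le(\pi/2)^r\,\E\|\sum_j\tilde x_j\partial_jf(x)\|^r$ for $r\ge1$ \cite[Chapter 2]{Pis}. In particular, if $f$ is real and the covariance has norm $O(1)$, then $\E|f-\E f|^r=O(\E|\nabla f|^r)$.
\item[(G3)] For deterministic $p\times p$ matrices $Z_j$ and independent standard Gaussians $\xi_j$, we have $\|\sum\xi_jZ_j\|^2\prec\|\sum Z_jZ_j^t\|+\|\sum Z_j^tZ_j\|$ \cite[Theorem 4.1.1]{Tro}. By Jensen's inequality the same holds for $\xi\sim N(0,\Sigma)$, since $\Sigma\le C_0I$.
\item[(G4)] A matrix with $n$ independent $N(0,\Sigma')$ rows has norm $\prec\sqrt{n\|\Sigma'\|}+\sqrt{\tr\Sigma'}$. This follows from Chevet's inequality and Gaussian concentration \cite[Sections 5.2 and 8.7]{Ver}.
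\end{enumerate}

\section{Thresholding by an arbitrary mask}\label{sec:mask}

Throughout this section we assume (H). We first study the effect of a single observation $x\sim N(0,\Sigma)$. Put $D=\diag(x)$, so that its contribution to $M\circ S$ is $X=DND$.

\begin{lemma}\label{lem:flat}
Let $Z$ be a deterministic symmetric matrix with $\|Z\|\le1$, and let $y$ be a deterministic unit vector. Put $\Xi=DZD-\Sigma\circ Z$ and $u=MDy/\sqrt n$. Then $|u|\prec1$ and
\[
\|N\Xi N\|+|N\Xi u|+|u^t\Xi u|\prec n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Call a random vector $\xi$ \emph{flat} if $|\xi|\prec1$ and $\max_i|\xi_i|\prec n^{-1/2}$. Suppose that the coordinates of $\xi$ are polynomials of bounded degree in $x$. By (G1), it is then enough to check that $\E\xi_i^2\le n^{-1+o(1)}$ and $\sum_i\E\xi_i^2\le n^{o(1)}$. Note that $\|D\|\prec1$.

Let $z$ be deterministic with $|z|=O(1)$. The coordinates of $MDz$ are centered linear forms in $x$, and those of $M\Xi z$ are centered quadratic forms. Hence
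\[
\E(MDz)_i^2\le C_0\sum_aM_{ia}^2z_a^2,\qquad \E(M\Xi z)_i^2\le2C_0^2\sum_{a,b}M_{ia}^2Z_{ab}^2z_b^2 .
\]
By (H), both $MDz/\sqrt n$ and $M\Xi z/\sqrt n$ are flat. In particular $u$ is flat.

Next put $m_j=Me_j/\sqrt n$, which is flat, and $z_j=Ze_j$. The vector $\xi=M\Xi u/\sqrt n$ is odd in $x$, so it has mean zero. Its derivatives are
\[
\partial_j\xi=y_j\,\frac{M\Xi m_j}{\sqrt n}+(ZDu)_j\,m_j+u_j\,\frac{MDz_j}{\sqrt n}.
\]
Each term is a scalar times a flat vector, and the squares of the scalars have sum $\prec1$ over $j$. Applying (G2) to each coordinate shows that $\xi$ is flat. This gives $|N\Xi u|\prec n^{-1/2}$.

We have $\partial_j(u^t\Xi u)=2y_j\xi_j+2u_j(ZDu)_j$, so the gradient of $u^t\Xi u$ has length $\prec n^{-1/2}$. To bound its mean, put $H=\E[ux^t]=M\diag(y)\Sigma/\sqrt n$. Then $\|H\|_F=O(1)$ and $|H_{ab}|\le h_b/\sqrt n$, where $h_b=\sum_i|y_i\Sigma_{ib}|$ and $|h|\le C_0$. By Wick's formula,
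\[
|\E\,u^t\Xi u|=\Big|\sum_{a,b}Z_{ab}(H_{aa}H_{bb}+H_{ab}H_{ba})\Big|\le\frac{|h|^2}{n}+\frac{|h|\,\|H\|_F}{\sqrt n}.
\]
Thus $u^t\Xi u\prec n^{-1/2}$ by (G2).

Finally, by (G2), the moments of $\|M\Xi M\|$ are bounded, up to constants, by those of $\|\sum_j\tilde x_j(Me_j)(MDz_j)^t\|$. Apply (G3) conditionally on $x$. The two terms in (G3) are at most $\|M\|^2\max_j|MDz_j|^2$ and $C_0n\|MDZ\|^2$. Both are $\prec n^3$, so $\|N\Xi N\|\prec n^{-1/2}$.
\end{proof}

From now on, $L=n^{1/100}$.

\begin{lemma}\label{lem:one}
Let $Q>0$ be deterministic, with $\|Q\|\le L$. There is an event $\cE$ of overwhelming probability with the following properties.
\begin{enumerate}
\item On $\cE$, the spectra of $Q^{1/2}XQ^{1/2}$ and $(\Sigma\circ Q)N$, each with $0$ adjoined, are within Hausdorff distance $1/L$.
\item Suppose that $Q$ is $c$-regular. Put $T=X(I+QX)^{-1}$ on $\cE$, and $T=0$ otherwise. Then $|QTQ|_\infty=O(L^5/n)$, and
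\[
n\,\E T=\cR(Q)+o(1),\qquad n\,\E[TQ^2T]=\Sigma\circ\cK_Q(Q^2)+o(1).
\]
\end{enumerate}
\end{lemma}

In case (2), on $\cE$, the matrix $Q^{-1}+X$ is positive definite by (1), and its inverse is $Q-QTQ$.

\begin{proof}
Put $\Gamma=\Sigma\circ Q$, $\Gamma'=DQD$, $\Xi=\Gamma'-\Gamma$ and $q_i=Qe_i$. Let $\cE$ be the event that, for all $i,j$,
\[
\|\Gamma'\|\le L^2,\quad \|N\Xi N\|\le L^2n^{-1/2},\quad |MDq_i|\le L^{3/2}\sqrt n,\quad |q_i^tDMDq_j|\le L^3 .
\]
For unit vectors $y,z$, the quadratic form $y^tDMDz$ has mean and variance $O(1)$. Together with (G1) and Lemma \ref{lem:flat}, this shows that $\cE$ has overwhelming probability.

(1) The matrices $Q^{1/2}XQ^{1/2}$ and $\Gamma'N$ have the same eigenvalues. Let $\lambda\in\mathbb R$ be at distance at least $1/L$ from $0$ and from the spectrum of $\Gamma N$. Then
\[
J=(\lambda-\Gamma N)^{-1}=\lambda^{-1}\big(I+\Gamma^{1/2}(\lambda-\Gamma^{1/2}N\Gamma^{1/2})^{-1}\Gamma^{1/2}N\big)
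\]
has norm $O(L^4)$, and $NJ=J^tN$. Hence $(\Xi NJ)^2=\Xi J^t(N\Xi N)J$ has norm $O(L^{12}n^{-1/2})<1$. It follows that $\lambda-\Gamma'N=(I-\Xi NJ)(\lambda-\Gamma N)$ is invertible. The same argument applies with $\Gamma$ and $\Gamma'$ exchanged.

(2) We work on $\cE$. By (1), $g(\Gamma')\ge c/2$. Put $\Theta=\Theta(\Gamma)$ and $\Theta'=\Theta(\Gamma')$, so that $\|\Theta\|=O(1)$ and $\|\Theta'\|=O(L^2)$. We have
\[
nT=DK(\Gamma')D=DMD-\tfrac1nDM\Theta'MD,
\]
which gives the bound on $|QTQ|_\infty$.

Fix a unit vector $y$, let $u=MDy/\sqrt n$, and put
\[
w=\frac{K(\Gamma)Dy}{\sqrt n}=u-N\Theta u,\qquad w'=\frac{K(\Gamma')Dy}{\sqrt n}=u-N\Theta'u .
\]
By \eqref{eq:resolvent} and Lemma \ref{lem:flat} with $Z=Q/L$,
\begin{gather*}
y^tDK(\Gamma)Dy-n\,y^tTy=w^t\Xi w'\prec L^3n^{-1/2},\\
|w-w'|=|(I-N\Theta)N\Xi w'|\prec L^3n^{-1/2}.
\end{gather*}
Using Lemma \ref{lem:flat} again, now with $Z=Q^2/L^2$, we obtain
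\[
n\,y^tTQ^2Ty-w^t(\Sigma\circ Q^2)w=w'^tDQ^2Dw'-w^t(\Sigma\circ Q^2)w\prec L^6n^{-1/2}.
\]
Since $\E[DZD]=\Sigma\circ Z$ for deterministic $Z$, the expectations of $y^tDK(\Gamma)Dy$ and $w^t(\Sigma\circ Q^2)w$ are $y^t\cR(Q)y$ and $y^t(\Sigma\circ\cK_Q(Q^2))y$. These two variables have polynomially bounded moments, so the complement of $\cE$ contributes $o(1)$. All the estimates are uniform in $y$.
\end{proof}

We can now prove the lower bound in Theorem \ref{thm:formula}. Write $X_k=M\circ x_kx_k^t/n$.

\begin{proposition}\label{prop:lower}
We have $|\Lambda|=O(1)$. For each $\epsilon>0$, with overwhelming probability, $\lmin(B+M\circ S)\ge\Lambda-\epsilon$.
\end{proposition}

\begin{proof}
The inequality $\cR(U)\le\Sigma\circ M$ bounds $\Lambda$ from above, and the choice $U=I/(2C_0)$ bounds it from below.

Assume $\epsilon<1/2$, and choose $U_1$ within $\epsilon$ of the supremum in \eqref{eq:Lambda}. Then $U_1^{-1}\le B+\Sigma\circ M-(\Lambda-\epsilon)I$, so $\|U_1^{-1}\|$ is bounded in terms of $C_0$. Put
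\[
U=(1-\epsilon)(U_1^{-1}+\epsilon I)^{-1},\qquad Q_0=(1-\epsilon)U .
\]
Then $U$ is $\epsilon$-regular, $\|U^{-1}\|=O(1)$ and $\cR(U)\ge\cR(U_1)$. Also $Q_0^{-1}\le U_1^{-1}+C_1\epsilon I$, where $C_1$ depends only on $C_0$. As $\epsilon$ is arbitrary, it suffices to prove that, with overwhelming probability,
\begin{equation}\label{eq:goal}
M\circ S\ge\cR(U)-Q_0^{-1}-2\epsilon I .
\end{equation}

\emph{Step 1: the process.} Call $Q>0$ \emph{controlled} if $\|Q\|\le L/2$ and $\Sigma\circ Q\le\Sigma\circ U$. A controlled matrix is $\epsilon$-regular and satisfies $\cR(Q)\ge\cR(U)$. The matrix $Q_0$ is controlled for large $n$.

Let $\kappa\in(0,1]$ be a constant, to be chosen in Step 4. Given a controlled $Q_k$ with $k<n$, define
\[
Z_k=\Sigma\circ\cK_{Q_k}(Q_k^2),\qquad R_k=\frac{\cR(U)-\epsilon I-\kappa Z_k}{n},\qquad P_k=(Q_k^{-1}-R_k)^{-1}.
\]
Here $Z_k\ge0$ and $\|Z_k\|=O(L^2)$. Hence $P_k>0$ and $\|P_k-Q_k\|=O(L^4/n)$, so $P_k$ is $\epsilon/2$-regular. Let $\cE_k$ and $T_k$ be given by Lemma \ref{lem:one} for the matrix $P_k$ and the observation $x_{k+1}$, and set
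\[
Q_{k+1}=P_k-P_kT_kP_k .
\]
We stop at the first time $\tau$ at which $Q_\tau$ is not controlled, or at $\tau=n$.

For $k<\tau$, Lemma \ref{lem:one} gives a constant $c>0$ such that
\begin{equation}\label{eq:increments}
cP_k\le Q_{k+1}\le P_k/c,\qquad |Q_{k+1}-Q_k|_\infty=O(L^5/n).
\end{equation}
Moreover, on $\cE_k$,
\begin{equation}\label{eq:update}
Q_{k+1}^{-1}=Q_k^{-1}-R_k+X_{k+1}.
\end{equation}
Let $\E_k$ denote expectation given $x_1,\dots,x_k$. By Lemmas \ref{lem:one} and \ref{lem:calculus}, for large $n$,
\begin{equation}\label{eq:drift}
\E_kT_k-R_k\ge\frac1n\Big(\frac\epsilon2I+\kappa Z_k\Big),\qquad \E_k[T_kP_k^2T_k]\le\frac1n(Z_k+I).
\end{equation}

\emph{Step 2: the entries of $Q_k$.} Operator convexity of the inverse gives $Q_k\ge P_k-P_kR_kP_k$. By \eqref{eq:drift},
\begin{equation}\label{eq:super}
\E_kQ_{k+1}\le Q_k-\frac{\epsilon}{2n}P_k^2 .
\end{equation}
Thus $Q_\tau\le Q_0+H$, where $H=\sum_{k<\tau}(Q_{k+1}-\E_kQ_{k+1})$. By \eqref{eq:increments} and Azuma's inequality, $|H|_\infty\le L^6n^{-1/2}$ with overwhelming probability. In that case \eqref{eq:schur} gives
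\[
\Sigma\circ Q_\tau\le(1-\epsilon)\,\Sigma\circ U+o(1)I\le\Sigma\circ U,
\]
because $\Sigma\circ U\ge\|U^{-1}\|^{-1}I$.

\emph{Step 3: the norm of $Q_k$.} Fix an integer $q\ge3$. Convexity of $Z\mapsto\tr Z^{-q}$ gives $\tr P_k^q\le\tr Q_k^q+q\tr(P_k^{q+1}R_k)$. Apply Lemma \ref{lem:taylor} to the increment $-P_kT_kP_k$, and then use \eqref{eq:drift}. This yields
\begin{align*}
\E_k\tr Q_{k+1}^q-\tr Q_k^q
&\le-q\tr\big[P_k^{q+1}(\E_kT_k-R_k)\big]+C\tr\big[P_k^q\,\E_k(T_kP_k^2T_k)\big]\\
&\le\frac1n\tr\big[(CP_k^q-q\kappa P_k^{q+1})Z_k\big]+\frac1n\tr\Big[CP_k^q-\frac{q\epsilon}2P_k^{q+1}\Big].
\end{align*}
The two polynomials in $P_k$ are bounded above on $[0,\infty)$, and $Z_k\ge0$. The right side is therefore at most $O(pL^2/n)$, and so $\E\tr Q_\tau^q=O(pL^2)$. Hence $\mathbb P(\|Q_\tau\|>L/2)=O(pL^{2-q})$ for every $q$.

Together with Step 2, this shows that, with overwhelming probability, $Q_\tau$ is controlled, $\tau=n$, and every $\cE_k$ occurs. Summing \eqref{eq:update} and using $Q_n>0$, we then have
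\begin{equation}\label{eq:almost}
M\circ S\ge\cR(U)-Q_0^{-1}-\epsilon I-\frac\kappa n\sum_{k<n}Z_k .
\end{equation}

\emph{Step 4: the total correction.} Fix $i$, and let $\ell_k(Z)=\cK_{Q_k}(Z)_{ii}$. This is a positive linear functional, and $\ell_k(Z)=O(|Z|_\infty)$. By Lemma \ref{lem:calculus} and \eqref{eq:increments},
\[
\sum_{k<\tau}\ell_k(Q_k-Q_{k+1})=(K_{Q_\tau})_{ii}-(K_{Q_0})_{ii}+O(L^{10}/n)=O(1).
\]
By Azuma's inequality, replacing $Q_{k+1}$ by $\E_kQ_{k+1}$ changes this sum by $o(1)$, with overwhelming probability and for all $i$ at once. By \eqref{eq:super}, it follows that $n^{-1}\sum_{k<\tau}\ell_k(P_k^2)=O(1)$. The same holds with $Q_k^2$ in place of $P_k^2$.

The positive semidefinite matrix $n^{-1}\sum_{k<\tau}\cK_{Q_k}(Q_k^2)$ thus has bounded diagonal. By \eqref{eq:schur}, $\|n^{-1}\sum_{k<\tau}Z_k\|\le C_2$. The constant $C_2\ge1$ depends on $C_0$ and $\epsilon$, but not on $\kappa\le1$. Taking $\kappa=\epsilon/C_2$ in \eqref{eq:almost} proves \eqref{eq:goal}.
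\end{proof}

For the upper bound, we show that the expected resolvent is an admissible matrix in \eqref{eq:Lambda}.

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Put $W=B+M\circ S$ and $W'=W-X_n$, and let $\mathbf X$ be the $n\times p$ data matrix. For unit vectors $y,z$,
\[
\sum_k|\diag(y)M\diag(z)x_k|^2\le\max_i\|\mathbf X\diag(Me_i)\|^2\prec n
\]
by (G4). Hence, with the gradient taken in all the data,
\begin{equation}\label{eq:gradient}
\sup_{|y|=|z|=1}|\nabla(y^tWz)|\prec n^{-1/2},
\end{equation}
and likewise for $W'$. By (G2), $\lmin(W)$ and $\lmin(W')$ differ from their means by $\prec n^{-1/2}$. Testing $W$ on a bottom eigenvector of $W'$ gives $\E\lmin(W)\le\E\lmin(W')+C_0/n$.

Fix $\epsilon>0$ and put $\zeta=\E\lmin(W)-\epsilon$. In view of Proposition \ref{prop:lower}, it remains to show that $\Lambda\ge\zeta-o(1)$.

Apply Proposition \ref{prop:lower} to $\pm W$ and $\pm W'$, the latter with $n-1$ observations. It shows that both matrices have norm $O(1)$ with overwhelming probability. So, with overwhelming probability, the spectra of $W-\zeta I$ and $W'-\zeta I$ lie in a fixed interval $[\epsilon/2,C]$. Choose a smooth compactly supported function $\phi$ equal to $1/t$ on this interval, and put
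\[
Q=\phi(W'-\zeta I),\qquad Q^+=\phi(W-\zeta I),\qquad U=\E Q .
\]
For large $n$ we have $U>0$ and $\|U\|+\|U^{-1}\|=O(1)$.

Write $\phi(t)=\int e^{ist}\psi(s)\,ds$. By Duhamel's formula, $\nabla Q_{ij}$ is an integral of gradients as in \eqref{eq:gradient}, with complex unit vectors, against a measure of total mass $\int|s\psi(s)|\,ds=O(1)$. By (G2) and \eqref{eq:schur},
\begin{equation}\label{eq:QU}
\|\Sigma\circ(Q-U)\|\prec n^{-1/2}.
\end{equation}

With overwhelming probability,
\[
I+Q^{1/2}X_nQ^{1/2}=Q^{1/2}(W-\zeta I)Q^{1/2}\ge\frac{\epsilon}{2C}I .
\]
Since $Q$ is independent of $x_n$, Lemma \ref{lem:one}(1) shows that $Q$ is $c$-regular with overwhelming probability, for a constant $c>0$. By \eqref{eq:QU}, $U$ is $c/2$-regular, and in particular admissible.

Define $T$ by Lemma \ref{lem:one}(2) for $Q$ and $x_n$, with $T=0$ if $Q$ is not $c$-regular. With overwhelming probability,
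\[
Q^+=Q-QTQ,\qquad X_nQ^+=TQ,\qquad I=(B-\zeta I)Q^++\sum_{k=1}^nX_kQ^+ .
\]
All these matrices have polynomially bounded moments, so the exceptional events are negligible in expectations. Conditioning on $Q$ and using Lemmas \ref{lem:one} and \ref{lem:calculus} with \eqref{eq:QU}, we obtain
\[
\E Q^+=U+o(1),\qquad n\,\E[X_nQ^+]=\cR(U)U+o(1).
\]
The observations are exchangeable, so $I=(B-\zeta I+\cR(U))U+o(1)$. Multiplying by $U^{-1}$ gives $B+\cR(U)-U^{-1}=\zeta I+o(1)$. Hence $\Lambda\ge\zeta-o(1)$.
\end{proof}

Scalar choices of $U$ already give a useful bound.

\begin{corollary}\label{cor:norm}
In the setting of Theorem \ref{thm:formula}, let $\mu=\max\{0,-\lmin(M)\}$ and fix $\epsilon>0$. With overwhelming probability,
\begin{align*}
\lmin(M\circ S)&\ge\lmin(M\circ\Sigma)-2\|M\|_{1,2}\sqrt{\|\Sigma\|/n}-\mu/n-\epsilon,\\
\|M\circ(S-\Sigma)\|&\le2\|M\|_{1,2}\sqrt{\|\Sigma\|/n}+\|M\|/n+\epsilon .
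\end{align*}
\end{corollary}

\begin{proof}
Take $B=-M\circ\Sigma$ and $U=I/(s+\mu/n)$ with $s>0$. Then $\Sigma\circ U=U$ and $\Theta(U)\le I/s$. By the last bound in \eqref{eq:schur},
\[
\Lambda\ge-\frac{\|\Sigma\|\,\|M\|_{1,2}^2}{ns}-s-\frac\mu n .
\]
Optimize over $s$ to obtain the first inequality. For the second, apply the same bound to $-M$ as well.
\end{proof}

\noindent\emph{Remarks:}
\begin{enumerate}
\item Let $M$ be the all-ones matrix, $\Sigma=I$ and $p/n\to\gamma$. Then $\|S-I\|\to2\sqrt\gamma+\gamma$ by the classical limit for the largest eigenvalue of a Wishart matrix \cite{Gem}. Neither constant in the second inequality can therefore be reduced.
\item The error $\epsilon$ is additive. The corollary does not improve the rates of \cite{LV,CGT} when the main terms tend to zero.
\end{enumerate}

\section{Thresholding by the worst graphs}\label{sec:worst}

In this section $\Sigma=I$, and $A$ is the adjacency matrix of $G$. Let $\mathcal D$ be the set of vectors $d\in(0,\infty)^p$ such that $\diag(d)+A>0$. Define
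\begin{equation}\label{eq:graphLambda}
\begin{gathered}
s_i(d)=\big[A(\diag(d)+A)^{-1}A\big]_{ii},\\
\Lambda(G,n)=1-\inf_{d\in\mathcal D}\max_i\Big(\frac{d_i}n+s_i(d)\Big).
\end{gathered}
\end{equation}
Each $s_i$ is convex. Taking Schur complements turns \eqref{eq:graphLambda} into a semidefinite program.

\begin{theorem}\label{thm:graph}
Suppose that $\Sigma=I$, $p\le n^{C_0}$ and $\Delta\le C_0n$. For each $\epsilon>0$, with overwhelming probability, $|\lmin(S_G)-\Lambda(G,n)|\le\epsilon$.
\end{theorem}

\begin{proof}
Since $\max_i|S_{ii}-1|\prec n^{-1/2}$, we may replace $S_G$ by $I+A\circ S$. Apply Theorem \ref{thm:formula} with $B=I$ and $M=A$. Now $\cR(U)$ is diagonal, and both it and admissibility depend only on the diagonal of $U$. Since $(U^{-1})_{ii}\ge1/U_{ii}$, replacing $U$ by its diagonal does not decrease the objective in \eqref{eq:Lambda}. Substituting $U_{ii}=n/d_i$ gives \eqref{eq:graphLambda}.
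\end{proof}

\begin{corollary}\label{cor:multi}
If $G$ is vertex-transitive with adjacency eigenvalues $\lambda_j$, then
\[
\Lambda(G,n)=1-\inf_{d>-\lmin(A)}\Big(\frac dn+\frac1p\sum_j\frac{\lambda_j^2}{d+\lambda_j}\Big).
\]
In particular, for the complete $r$-partite graph on $p$ vertices with equal parts,
\begin{equation}\label{eq:multi}
\Lambda(G,n)=\sup_{0<b<1}\frac{F_r(b)-p/n}{rb}.
\end{equation}
\end{corollary}

\begin{proof}
By convexity we may average $d$ over the automorphisms of $G$, which makes it constant. All the $s_i(d)$ are then equal to their average. The nonzero eigenvalues of the $r$-partite graph are $(r-1)p/r$, once, and $-p/r$, with multiplicity $r-1$. Substitute $d=p/(rb)$.
\end{proof}

When the maximum degree is prescribed, one graph is worst for every sample size.

\begin{proposition}\label{prop:degree}
If $G$ has maximum degree $\Delta\ge1$, then $\Lambda(G,n)\ge\Lambda(K_{\Delta,\Delta},n)$ for all $n$.
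\end{proposition}

\begin{proof}
Take $d_i=\Delta/b$ with $0<b<1$. Counting closed walks gives $0\le(A^{k+2})_{ii}\le\Delta^{k+1}$. Discarding the terms with $k$ odd, we obtain
\[
s_i(d)=\sum_{k\ge0}(-1)^k(b/\Delta)^{k+1}(A^{k+2})_{ii}\le\frac b{1-b^2}.
\]
Hence $\Lambda(G,n)\ge(F_2(b)-2\Delta/n)/(2b)$. Now compare with \eqref{eq:multi}.
\end{proof}

When only the number of vertices is prescribed, we let $d_i$ vary with $i$. The vector $d$ will come from a fixed point theorem, combined with an inequality for weighted graphs.

The function $F_3$ is concave on $(0,1)$. Its maximizer $b_*=0.27716\ldots$ is the root in this interval of $4b^4-4b^3-5b^2-2b+1$. Put
\[
t_*=3b_*\in(0.83,0.84),\qquad Y_*=\frac{3b_*}{1-b_*}\in(1.15,1.16).
\]
For a probability vector $w$ on the vertices of $G$, let $\lambda_j(w)\in[-1,1]$ be the eigenvalues of $\diag(w)^{1/2}A\diag(w)^{1/2}$. Define
\[
\Phi_w(t)=t-\sum_j\frac{t^2\lambda_j(w)^2}{1+t\lambda_j(w)}\qquad(0\le t<1).
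\]
For the triangle with equal weights, $\Phi_w(t)=F_3(t/3)$.

\begin{lemma}\label{lem:weighted}
For every graph and every probability vector $w$, we have $\max_{0\le t\le t_*}\Phi_w(t)\ge\gamma_3$.
\end{lemma}

\begin{proof}
Put $\omega=tw$ and $\Omega=\diag(\omega)$. The nonnegative matrix $\bar A\Omega$ has row sums at most $t<1$, so we may define
\[
z=\sum_{k\ge0}(\bar A\Omega)^k\mathbf 1,\qquad Y=Y(t)=\sum_i\omega_iz_i .
\]
The function $Y(t)$ is continuous, and $Y(0)=0$.

Since $\tr(A\Omega)=0$, we have $\Phi_w(t)=t-\tr[(I+A\Omega)^{-1}-I]$. Apply the Sherman--Morrison formula to $I+A\Omega=I-\bar A\Omega+\mathbf 1\omega^t$. As $\tr(\bar A\Omega)=t$, this gives
\[
\Phi_w(t)=\frac{\sum_i\omega_iz_i^2}{1+Y}-\sum_{k\ge2}\tr(\bar A\Omega)^k .
\]
Dropping the factor $\bar A_{ij}$ that closes a walk shows that $\tr(\bar A\Omega)^k\le\omega^t(\bar A\Omega)^{k-1}\mathbf 1$. For $k=3$ the difference is exactly $\chi(\omega)$, with $\chi$ as in \eqref{eq:stats}. The upper bounds sum to $Y-t$ over $k\ge2$. Therefore
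\begin{equation}\label{eq:star}
\Phi_w(t)\ge t-Y+\frac{\sum_i\omega_iz_i^2}{1+Y}+\chi(\omega).
\end{equation}

\emph{Case 1: $Y(t_*)\le Y_*$.} By \eqref{eq:star} and the Cauchy--Schwarz inequality,
\[
\Phi_w(t_*)\ge t_*-Y+\frac{Y^2}{t_*(1+Y)} .
\]
The right side decreases in $Y$ on $[0,Y_*]$, because $1-(1+Y_*)^{-2}<0.79<t_*$. At $Y=Y_*$ it equals $F_3(b_*)=\gamma_3$.

\emph{Case 2: $Y(t_*)>Y_*$.} Choose $t<t_*$ with $Y=Y_*$. We reweight the graph by the probability vector $v_i=\omega_iz_i/Y$, and define $\delta_i$, $m$ and $V$ by \eqref{eq:stats}. The equation $z=\mathbf 1+\bar A\Omega z$ becomes $z_i=1+Y\delta_i$. Hence
\[
\omega_i=\frac{Yv_i}{1+Y\delta_i},\qquad \sum_i\omega_iz_i^2=Y(1+Ym).
\]
Since $0\le\delta_i\le1$, we have $\chi(\omega)\ge Y^3\chi(v)/(1+Y)^3$ and
\[
t=\frac Y{1+Ym}+\sum_i\frac{Y^3v_i(\delta_i-m)^2}{(1+Y\delta_i)(1+Ym)^2}\ge\frac Y{1+Ym}+\frac{Y^3V}{(1+Y)(1+Ym)^2}.
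\]
Insert these relations in \eqref{eq:star}. The terms not involving $V$ or $\chi(v)$ add up to
\[
f(m)=\frac Y{1+Ym}-\frac{Y^2(1-m)}{1+Y}.
\]
Here $f(1/3)=F_3(b_*)=\gamma_3$. With $m_0=2/(3+Y)$, a direct computation gives
\[
f(m)-\gamma_3=\frac{Y^3(m-\frac13)(m-m_0)}{(1+Y)(1+Ym)} .
\]
It therefore suffices to prove that
\begin{equation}\label{eq:need}
\frac V{1+Ym}+\frac{1+Ym}{(1+Y)^2}\,\chi(v)\ge\Big(m-\frac13\Big)(m_0-m).
\end{equation}

We have $0<m_0-\frac13<0.149$, so \eqref{eq:need} is immediate unless $\frac13<m<m_0$. In that range, write $m=\frac13+6\theta^2$ with $0<\theta<\frac16$. Then $1.38<1+Ym<1.58$, and $(1+Y)^2<4.67$. By Corollary \ref{cor:fisher}, the left side of \eqref{eq:need} is at least
\[
0.29\,(2V+\chi(v))\ge1.16\,\theta^2(1-3\theta-18\theta^2).
\]
The right side is at most $6\theta^2(0.149-6\theta^2)$. The difference of these two bounds is
\[
\theta^2(0.266-3.48\,\theta+15.12\,\theta^2),
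\]
which is positive because the quadratic factor has negative discriminant.
\end{proof}

\begin{proposition}\label{prop:order}
For every graph $G$ on $p$ vertices and every $n\ge\beta p$,
\[
\Lambda(G,n)\ge0.16\,(1-\beta p/n).
\]
\end{proposition}

\begin{proof}
Let $\omega$ be a nonnegative vector with sum $t<1$, and put $\Omega=\diag(\omega)$. Define
\[
\sigma_i(\omega)=\big[A\Omega^{1/2}(I+\Omega^{1/2}A\Omega^{1/2})^{-1}\Omega^{1/2}A\big]_{ii}.
\]
This is continuous in $\omega$. When $\omega$ is strictly positive, it equals $s_i(d)$ with $d_j=1/\omega_j$. Taking a trace gives
\begin{equation}\label{eq:sumrule}
\sum_i\omega_i(1-\sigma_i(\omega))=\Phi_w(t)\qquad(\omega=tw).
\end{equation}

We claim that $\sigma_i(\omega)\le t$. By continuity, assume that $\omega$ is strictly positive. For a vector $y$, let $y_+$ and $y_-$ be the sums of its positive and negative parts. By the Cauchy--Schwarz inequality,
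\[
y^t(\Omega^{-1}+A)y\ge\frac{(y_++y_-)^2}t-2y_+y_-\ge\frac{y_+^2+y_-^2}t\ge\frac{(Ay)_i^2}t .
\]
Taking $y=(\Omega^{-1}+A)^{-1}Ae_i$ proves the claim.

The function $\Phi_w$ is either strictly concave or identically equal to $t$. It thus has a unique maximizer $t(w)$ on $[0,t_*]$, which depends continuously on $w$. Map $w$ to the probability vector whose $i$th coordinate is proportional to $1/(1-\sigma_i(t(w)w))$. By the claim, this is a continuous map of the simplex into its relative interior. Brouwer's theorem provides a fixed point $w$.

At this fixed point, put $\omega=t(w)w$. The product $\omega_i(1-\sigma_i(\omega))$ does not depend on $i$. By \eqref{eq:sumrule} and Lemma \ref{lem:weighted}, its common value is at least $\gamma_3/p=1/(\beta p)$. Hence the vector $d_i=1/\omega_i$ lies in $\mathcal D$ and satisfies $d_i\le\beta p\,(1-s_i(d))$. For every $i$, it follows that
\[
1-\frac{d_i}n-s_i(d)\ge(1-s_i(d))\Big(1-\frac{\beta p}n\Big)\ge(1-t_*)\Big(1-\frac{\beta p}n\Big).\qedhere
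\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extremal}]
(1) Under either hypothesis $\Delta\le n$, so Theorem \ref{thm:graph} applies. If $n\ge(\beta+\epsilon)p$, use Proposition \ref{prop:order}. If $n\ge(\alpha+\epsilon)\Delta$ and $\Delta\ge1$, then Proposition \ref{prop:degree} and \eqref{eq:multi} give $\Lambda(G,n)\ge1/\alpha-\Delta/n$. If $\Delta=0$, then $\Lambda(G,n)=1$. In each case $\Lambda(G,n)$ is bounded below by a positive constant depending only on $\epsilon$.

(2) Here $G$ is complete $r$-partite with $r=2$ or $r=3$, and $p/n-\gamma_r$ is bounded below by a positive constant depending only on $\epsilon$. Passing to a principal submatrix cannot decrease the smallest eigenvalue, so we may assume that each part has at most $n$ vertices. By \eqref{eq:multi}, $\Lambda(G,n)\le-(p/n-\gamma_r)/r$. Theorem \ref{thm:graph} completes the proof.
\end{proof}

\noindent\emph{Remark:} The graph must be chosen independently of the data. If $G$ consists of the pairs with $S_{ij}<0$, then $\mathbf 1^tS_G\mathbf 1/p$ has expectation $1-(1+o(1))(p-1)/\sqrt{2\pi n}$. This is negative whenever $n\to\infty$ with $n=o(p^2)$.

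\end{document}
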